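\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Limits of Nystr\"om landmarks for the FLR model]{Sharp Limits of Nystr\"om Landmarks for Functional Linear Regression: The Gain from Leaving the RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

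\begin{abstract}
The regularised Nystr\"om estimator of Gupta and Sivananthan for functional linear regression uses the kernel only by applying its integral operator to $m$ landmark curves. We determine, up to constants, the minimax prediction error of all estimators that access the kernel in this way. There are $n$ observations and $m\ge\log n$ arbitrary landmarks, chosen in $q$ adaptive rounds, and other computation is free. We assume a source condition of order $0\le s\le\frac12$, polynomial eigenvalue bounds, and a fourth moment or boundedness condition. The worst case is taken over kernels as well as distributions.

For estimators with values in the reproducing kernel Hilbert space (RKHS), the spectrum matters only through the decay exponent $b$ of the combined kernel and covariance operator. General estimators can be polynomially better. Their error has two terms that couple $n$ with $m$ and $q$, and it depends on the separate exponents $a$ of the kernel and $\gamma$ of the covariance. For example, let $s=0$, $b=a+\gamma$ with $a,\gamma>1$, and $N=n^{1/(b+1)}$. The number of landmarks needed for the optimal rate has order $N$ in one round, $N^{b/(b+2)}$ for fully adaptive estimators in the RKHS, and $N^{a/(a+2)}$ for fully adaptive general estimators. For $s>0$, leaving the RKHS does not reduce the order of this number.
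\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om method, minimax lower bound, matrix--vector complexity}
\maketitle

\section{Introduction}
In the functional linear regression (FLR) model, a scalar response depends on a random curve $X$ on $S=[0,1]$ through
\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon,
\end{equation}
where the noise $\epsilon$ is centred and independent of $X$. One observes $n$ independent copies $(X_i,Y_i)$. The prediction error of an estimator $\hat\beta$ is
\[
\cE(\hat\beta):=\|C^{\frac12}(\hat\beta-\beta^*)\|_{L^2}^2,\qquad C:=\E[X\otimes X].
\]
Let $\cH$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$ and integral operator $T$. If the eigenvalues of $\Lambda:=T^{\frac12}CT^{\frac12}$ decay like $j^{-b}$ and $\beta^*$ lies in the range of $T^{\frac12}\Lambda^s$, the optimal prediction error is $\lambda_n^{2s+1}$ \cite{CY,ZZLL}. Here and below
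\[
\lambda_n:=n^{-\frac{b}{1+b+2sb}},\qquad N:=\lambda_n^{-\frac1b},
\]
so that $N$ is the order of the effective dimension.

Gupta and Sivananthan \cite{GS} obtain this rate with a Nystr\"om estimator, under the stated condition $\lambda_n\gtrsim m^{-1/b}$, that is, $m\gtrsim N^{b^2}$. Their estimator draws $m$ of the observed curves, smooths them with $T$, and solves a ridge problem in the span of the results. The $m$ smoothed curves are all that it learns about the kernel. In the FLR model any square integrable function can be smoothed in the same way, and the unsmoothed curves can themselves be used to build a slope. We therefore ask for the smallest error that can be reached with $m$ applications of $T$, however the landmarks are chosen and however the results are used.

It is natural to expect that the answer depends on $\Lambda$ alone, and that nothing is lost by estimating an element of $\cH$ by an element of $\cH$. We show that both expectations are false, and we find the correct order.

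\subsection{Related work}
For kernel regression, optimal rates are known with about as many landmarks or random projections as the effective dimension \cite{RCR,YPW}; see \cite{WW} for a recent treatment. Conjugate gradient estimators for the FLR model are analysed in \cite{GSS}. These are upper bounds for estimators in the RKHS. The lower bounds of \cite{CMS} concern access to entries of a kernel matrix and low rank approximations of it.

The closest lower bounds concern linear systems accessed through matrix--vector products. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} use the fact that the unexplored part of a random matrix keeps a known law, and we use this idea too. Liu et al.\ \cite{LZXYF} find the complexity of quadratic minimisation under spectral decay up to logarithms, including an exponent $\frac13$ for Hessians of bounded trace. Derezi\'nski, Epperly and Meyer \cite{DEM} give sharp bounds for products with a matrix and its transpose. Together with the theory of conjugate gradients under power laws \cite{VY} and of Nystr\"om preconditioning \cite{FTU}, these works suggest the regularisation scale $m^{-b}q^{-2}$ that appears below. They do not give statistical lower bounds, since an estimator need not solve any prescribed system. Indeed, our best estimator improves on that scale by changing the system.

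Our upper bounds combine known tools: Gaussian range finding \cite{HMT}, deflated conjugate gradients \cite{Nic}, continuation in the penalty, and the addition of a multiple of the identity to the kernel, known in kriging as a nugget.

\subsection{Contributions}
The following statements hold under the assumptions of Section~\ref{mr}, for $m\ge\log n$ landmarks chosen in $q$ rounds. They count applications of an otherwise unknown $T$, and not running time.
\begin{itemize}[label={},leftmargin=1em]
\item \textbf{Exact order of the error:} Theorem~\ref{main}(b), our main result, gives the minimax prediction error with no logarithmic gap. It can be polynomially smaller than the minimax error of estimators with values in $\cH$, which is given in part (a).
\item \textbf{Number of landmarks:} Corollary~\ref{cor} gives a necessary and sufficient condition for the optimal rate. In one round it is $m\gtrsim N$. With more rounds, leaving $\cH$ can save a power of $n$ when $s=0$, and saves nothing when $s>0$.
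\end{itemize}

Section~\ref{prelim} defines the class of estimators. Section~\ref{mr} contains the assumptions, the theorem and its proof. The lemmas, including the hard instances, are in Section~\ref{supp}. Section~\ref{example} evaluates the result for the exponents of the experiment in \cite{GS}.

\subsection{Notations}
Unlabelled norms are Hilbert space or operator norms, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. We write $\mathcal R(A)$ for the range of $A$ and $P_V$ for the orthogonal projection onto $V$. The eigenvalues of a compact positive operator $Q$ are $\tau_1(Q)\ge\tau_2(Q)\ge\cdots$, and $\cN_Q(\eta):=\tr Q(Q+\eta I)^{-1}$. We put $\hat C_n:=\frac1n\sum_iX_i\otimes X_i$ and $\hat\Lambda_n:=T^{\frac12}\hat C_nT^{\frac12}$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $s,a,b,\gamma,\kappa$ of Section~\ref{mr} and, in upper bounds, on the confidence level $\delta$.

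\section{Preliminaries}\label{prelim}
We assume that $k$ is measurable, $\cH$ is separable, $\sup_xk(x,x)\le1$ and $\E\epsilon^2\le1$. We identify $\cH$ with $\mathcal R(T^{\frac12})\subset L^2$, so that $\|\beta\|_{\cH}=\inf\{\|f\|:T^{\frac12}f=\beta\}$. This is infinite for $\beta\notin\cH$.

Let $1\le q\le m$. An \emph{$(m,q)$-estimator} sees the data and an independent random seed, and works in $q$ rounds. In each round it chooses a batch of \emph{landmarks} $u\in L^2$ and then receives the functions $Tu$. It uses at most $m$ landmarks in total and outputs $\hat\beta\in L^2$. All its choices are measurable functions of what it has seen. It may depend on $n,m,q$ and the parameters of the class, but it has no other access to $k$. It is \emph{$\cH$-valued} if $\hat\beta\in\cH$ almost surely on every instance of the class. The estimator of \cite{GS} is an $\cH$-valued $(m,1)$-estimator.

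\subsection{Nystr\"om estimator with residual landmarks}\label{steps}
We use two feature maps,
\[
Fu=T^{\frac12}u\in L^2\qquad\text{and}\qquad Fu=(T^{\frac12}u,\sqrt\alpha\,u)\in L^2\oplus L^2,\quad 0<\alpha\le1.
\]
The second corresponds to replacing $T$ by $T+\alpha I$. In both cases put
\[
Q:=FCF^*,\quad \hat Q:=F\hat C_nF^*,\quad \zeta:=\frac1n\sum_{i=1}^n\epsilon_iFX_i,\quad \|f\|_\eta^2:=\langle(\hat Q+\eta I)f,f\rangle .
\]
For responses $y_i$ and a penalty $\eta>0$, let $f_\eta$ minimise
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\big(y_i-\langle F^*f,X_i\rangle\big)^2+\eta\|f\|^2 .
\end{equation}
The objective equals $\|f-f_\eta\|_\eta^2$ plus a constant. If $y_i=\langle F^*f^\circ,X_i\rangle+\epsilon_i$, then
\begin{equation}\label{decomp}
f_\eta-f^\circ=(\hat Q+\eta I)^{-1}(\zeta-\eta f^\circ).
\end{equation}

Let $\mathcal U$ be the span of a set of landmarks. The search space is $\cV=T^{\frac12}\mathcal U$ for the first feature map and $\cV=T^{\frac12}\mathcal U\oplus L^2$ for the second. Since $\|T^{\frac12}u\|^2=\langle u,Tu\rangle$, the data and the functions $Tu$, $u\in\mathcal U$, determine the slope $F^*f$ of the minimiser $f$ of \eqref{obj} over $\cV$. A \emph{residual step} adds the single landmark
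\[
u=\frac1n\sum_{i=1}^n\big(y_i-\langle F^*f,X_i\rangle\big)X_i
\]
and minimises again. We have $(\hat Q+\eta I)(f-f_\eta)=\eta f-Fu$, so the step enlarges $\cV$ by exactly the direction $(\hat Q+\eta I)(f-f_\eta)$.

\section{Main Results}\label{mr}
Fix $0\le s\le\frac12$, $\kappa\ge3$, $a\ge1$, $\gamma\ge1$ and $b$ such that
\begin{equation}\label{adm}
b\ge a+\gamma,\qquad\text{with strict inequality if }\min\{a,\gamma\}=1 .
\end{equation}
An \emph{instance} consists of a kernel, a law of $(X,\epsilon)$ and a slope $\beta^*$ that satisfy the conditions of Section~\ref{prelim} and the following assumptions.

\begin{assumption}\label{as1}
$\beta^*=T^{\frac12}\Lambda^sh$ for some $h\in L^2$ with $\|h\|\le1$.
\end{assumption}
\begin{assumption}\label{as2}
$\tau_j(\Lambda)\le j^{-b}$ for all $j\ge1$.
\end{assumption}
\begin{assumption}\label{as3}
Either \emph{(i)} $\E\langle X,f\rangle^4\le\kappa(\E\langle X,f\rangle^2)^2$ for all $f\in L^2$, or \emph{(ii)} $\|X\|\le1$.
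\end{assumption}
\begin{assumption}\label{as4}
$\sum_{j\ge i}\tau_j(T)\le i^{1-a}$ and $\sum_{j\ge i}\tau_j(C)\le i^{1-\gamma}$ for all $i\ge1$.
\end{assumption}

The first three are normalised forms of the assumptions of \cite{GS}, where $\tau_j(\Lambda)\gtrsim j^{-b}$ is also required. Our hard instances satisfy that bound and both parts of Assumption~\ref{as3}. For $a=\gamma=1$, Assumption~\ref{as4} only bounds the traces of $T$ and $C$, so this case is the setting of \cite{GS}.

Condition \eqref{adm} is automatic when $\tau_j(\Lambda)\asymp j^{-b}$. Indeed, $\tau_{2j-1}(\Lambda)\le\tau_j(T)\tau_j(C)\lesssim j^{-a-\gamma}$, and the eigenvalues of a trace class operator are $o(1/j)$. The case $b=a+\gamma$ arises when $T$ and $C$ have the same ordered eigenfunctions and eigenvalues of exact orders $j^{-a}$ and $j^{-\gamma}$.

We say that a loss has \emph{minimax order} $r$ over a class of estimators if both of the following hold.
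\begin{itemize}
\item For each $\delta\in(0,1)$, some estimator of the class has loss $\lesssim r$ with probability at least $1-\delta$ on every instance.
\item Each estimator of the class has loss $\gtrsim r$ with probability at least $\frac12$ on some instance.
\end{itemize}

\begin{theorem}\label{main}
Let $1\le q\le m$ and $m\ge\log n$. Put
\[
\lambda_*:=\max\{\lambda_n,\,m^{-b}q^{-2}\},\qquad \rho:=\lambda_*^s,\qquad \alpha:=m^{-a}q^{-2},
\]
and
\[
r_1:=(\rho^2)^{\frac1{b+1}}\,n^{-\frac b{b+1}},\qquad r_2:=(\alpha\rho^2)^{\frac1{\gamma+1}}\,n^{-\frac{\gamma}{\gamma+1}} .
\]
Under \eqref{adm} and Assumptions \ref{as1}--\ref{as4}:
\begin{enumerate}[label=(\alph*)]
\item Over $\cH$-valued $(m,q)$-estimators, $\cE(\hat\beta)$ has minimax order $\rho^2\lambda_*$, and $\|\hat\beta-\beta^*\|_{\cH}^2$ has minimax order $\rho^2$.
\item Over all $(m,q)$-estimators, $\cE(\hat\beta)$ has minimax order
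\[
r_1+\min\{\rho^2\lambda_*,\ r_2\}.
\]
\end{enumerate}
\end{theorem}

The terms in part (b) have a simple meaning. The landmarks locate $\beta^*$ within a ball of radius $\rho$ in $\cH$, and $r_1$ is the statistical rate on such a ball. They resolve $T$ down to the level $\alpha$, and $r_2$ is the statistical rate on a ball of radius $\sqrt\alpha\rho$ in $L^2$.

Since $n\rho^2\ge n\lambda_n^{2s}=N^{b+1}$, we have
\begin{equation}\label{r1}
r_1=\rho^2(n\rho^2)^{-\frac b{b+1}}\le\rho^2\lambda_*,\qquad\text{with equality if }\lambda_*=\lambda_n .
\end{equation}

\begin{corollary}\label{cor}
Let $m$ and $q$ depend on $n$, under the conditions of Theorem~\ref{main}. The optimal prediction rate $\lambda_n^{2s+1}$ is attainable by $\cH$-valued $(m,q)$-estimators if and only if $m^bq^2\gtrsim N^b$. If $s>0$, the same condition is necessary and sufficient for general $(m,q)$-estimators. If $s=0$, the condition for general estimators is
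\[
\max\big\{m^bq^2N^{-b},\ m^aq^2N^{\gamma-b}\big\}\gtrsim1 .
\]
\end{corollary}
\begin{proof}
The first claim is part (a). For the second, note that $r_1/\lambda_n^{2s+1}=(\lambda_*/\lambda_n)^{2s/(b+1)}$. If $s=0$, then $r_1=N^{-b}=\lambda_n$ and $r_2/\lambda_n=(\alpha N^{b-\gamma})^{1/(\gamma+1)}$.
\end{proof}

For $q=1$ all these conditions reduce to $m\gtrsim N$, because $b-\gamma\ge a$. For $q=m$ and $s=0$, the least number of landmarks has order
\[
N^{\frac b{b+2}}\ \text{ inside }\cH,\qquad N^{\min\left\{\frac b{b+2},\,\frac{b-\gamma}{a+2}\right\}}\ \text{ in general.}
\]
Leaving $\cH$ thus saves a power of $n$ whenever $b=a+\gamma$. For $a=\gamma=1$ it does so exactly when $2<b<1+\sqrt3$.

\subsection{Proof of part (a)}
\begin{proof}
\textit{The first round.} Let $\ell=\lfloor m/4\rfloor$, $t=\lfloor(q-1)/4\rfloor$ and $\mathcal X=\spn\{X_1,\dots,X_n\}$. We draw two batches of $\ell$ independent landmarks. Those in the first batch have the form $n^{-1/2}\sum_ig_iX_i$ with independent standard normal $g_i$. Those in the second are standard Gaussian vectors in $\mathcal X$, and are used only in part (b). Each of parts (a) and (b) will make at most $t$ residual steps. In all this uses $2\ell+2t\le m$ landmarks and $1+2t\le q$ rounds.

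Let $P_1$ and $P_2$ project onto the images under $T^{\frac12}$ of the spans of the two batches. The sum $\sum_{j>i}\tau_j(\hat\Lambda_n)$ is at most the trace of $\hat\Lambda_n$ on the complement of the first $i$ eigenvectors of $\Lambda$. Its mean is therefore at most $\sum_{j>i}\tau_j(\Lambda)$. By \eqref{range} and Markov's inequality, there is a constant $K$ such that with probability at least $1-\delta/3$,
\begin{equation}\label{first}
\|(I-P_1)\hat\Lambda_n^{\frac12}\|^2\le Km^{-b},\qquad \|(I-P_2)T^{\frac12}P_{\mathcal X}\|^2\le Km^{-a}.
\end{equation}

\textit{Upper bound.} Take $F=T^{\frac12}$, $y_i=Y_i$ and $f^*=\Lambda^sh$. Let $J\ge0$ be the largest integer with $2^{J+3}-8\le t$, so that $2^J\asymp q$. Put
\[
\eta_j=K_1\lambda_*4^{J-j},\qquad 0\le j\le J .
\]
Let $\hat f_0$ minimise \eqref{obj} over $\mathcal R(P_1)$ with penalty $\eta_0$. For $j=1,\dots,J$, keep the current search space, change the penalty to $\eta_j$, and make $2^{j+2}$ residual steps. Call the result $\hat f_j$. The total number of steps is $2^{J+3}-8\le t$. The estimator is $\hat\beta_1=T^{\frac12}\hat f_J$.

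We have $\lambda_*^{-1/b}\le n\lambda_*\rho^2$. So, by \eqref{effdim}, we can choose the constant $K_1\ge1$ so that $\eta_0\ge Km^{-b}$ and Lemma~\ref{ridge} applies at $\eta_J$ with confidence $1-\delta/3$. We work on its event and on \eqref{first}. For every $\eta\ge\eta_J$ we have $\Lambda\preceq2(\hat\Lambda_n+\eta I)$. Since $x\mapsto x^{2s}$ is operator monotone, $\|(\hat\Lambda_n+\eta I)^{-s}\Lambda^s\|\le2^s$. Hence \eqref{decomp} gives
\begin{equation}\label{path}
\|f_\eta-f^*\|_\eta\le\rho\sqrt{\eta_J}+2^s\eta^{s+\frac12}\le3\eta^{s+\frac12}\qquad(\eta\ge\eta_J).
\end{equation}
Moreover, \eqref{first} gives
\begin{equation}\label{defl}
\|w\|_{\eta_j}^2\le2\eta_0\|w\|^2\qquad\text{for }w\perp\mathcal R(P_1),\quad 0\le j\le J .
\end{equation}

We prove by induction that $\|\hat f_j-f^*\|_{\eta_j}\le9\eta_j^{s+\frac12}$. Let $w=(I-P_1)f^*$. Then $\langle\Lambda w,w\rangle\le4\eta_0\|w\|^2$, and Jensen's inequality gives
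\[
\|w\|^2=\langle\Lambda^sw,h\rangle\le\|\Lambda^sw\|\le(4\eta_0)^s\|w\| .
\]
Thus $\|w\|_{\eta_0}\le3\eta_0^{s+\frac12}$. Since $\hat f_0$ is at least as close to $f_{\eta_0}$ as $P_1f^*$ is,
\[
\|\hat f_0-f^*\|_{\eta_0}\le\|w\|_{\eta_0}+2\|f_{\eta_0}-f^*\|_{\eta_0}\le9\eta_0^{s+\frac12}.
\]
At the start of stage $j\ge1$, the search space contains $\hat f_{j-1}$, and
\[
\|f_{\eta_j}-\hat f_{j-1}\|\le3\eta_j^s+9\eta_{j-1}^s\le21\eta_j^s .
\]
By \eqref{defl}, Lemma~\ref{cg} applies with $\Theta=2\eta_0=2\cdot4^j\eta_j$. Together with \eqref{path}, it gives
\[
\|\hat f_j-f^*\|_{\eta_j}\le\Big(\frac{21\sqrt2}{8}+3\Big)\eta_j^{s+\frac12}\le9\eta_j^{s+\frac12}.
\]
Taking $j=J$, we conclude that
\begin{equation}\label{stage1}
\|\hat\beta_1-\beta^*\|_{\cH}\le\|\hat f_J-f^*\|\lesssim\rho,\qquad \cE(\hat\beta_1)\le2\|\hat f_J-f^*\|_{\eta_J}^2\lesssim\rho^2\lambda_* .
\end{equation}

\textit{Lower bound.} If $\lambda_*=\lambda_n$, use Lemma~\ref{hard}(III). Otherwise $\lambda_*=m^{-b}q^{-2}>\lambda_n$, so $m\le N$, and the number $\varrho$ of that lemma equals $\rho$. With $d=200m$, put
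\begin{equation}\label{dims}
D_1=\big\lceil200(n\rho^2)^{\frac1{b+1}}\big\rceil,\qquad D_2=\Big\lceil\max\Big\{d^{\frac{b-a}{\gamma}},\,(n\alpha\rho^2)^{\frac1{\gamma+1}}\Big\}\Big\rceil .
\end{equation}
Then $D_1\ge200N\ge d$, and $\log D_2\lesssim m$ because $m\ge\log n$. Lemma~\ref{hard}(I) with $D=D_1$ gives the bound in $\cH$. The second assertion of Lemma~\ref{hard}(II), with $D=D_2$, gives the bound on $\cE$.
\end{proof}

\subsection{Proof of part (b)}
\begin{proof}
\textit{Upper bound.} We correct $\hat\beta_1$ using the second feature map, with $\alpha=m^{-a}q^{-2}$. The responses are
\[
y_i=Y_i-\langle\hat\beta_1,X_i\rangle=\langle F^*f^\circ,X_i\rangle+\epsilon_i,\qquad f^\circ=(f^*-\hat f_J,\,0),
\]
and $\|f^\circ\|\lesssim\rho$ by \eqref{stage1}. Take $\eta=K_2(r_1+r_2)/\rho^2$ with $K_2\ge1$.

The operator $Q$ has the same nonzero eigenvalues as $C^{\frac12}TC^{\frac12}+\alpha C$. By \eqref{effdim} and the definitions of $r_1$ and $r_2$,
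\[
\cN_Q(\eta)\le\cN_\Lambda(\eta)+\cN_C(\eta/\alpha)\lesssim\eta^{-\frac1b}+(\alpha/\eta)^{\frac1\gamma}\le\frac{2}{K_2}\,n\eta\rho^2 .
\]
For a large constant $K_2$, Lemma~\ref{ridge} therefore applies with confidence $1-\delta/3$. Its event does not involve $f^\circ$, so it does not matter that $f^\circ$ depends on the data. By \eqref{decomp},
\[
\|f_\eta-f^\circ\|_\eta\le\sqrt\eta\,(\rho+\|f^\circ\|)\lesssim\sqrt\eta\,\rho,\qquad\text{and hence}\quad\|f_\eta\|\lesssim\rho .
\]

Start from $\cV_0=\mathcal R(P_2)\oplus L^2$ and make $t$ residual steps, obtaining $\hat f$. A vector orthogonal to $\cV_0$ has the form $(w,0)$ with $P_2w=0$. Put $v=\alpha^{-1/2}P_{\mathcal X}T^{\frac12}w$. Then $F^*(w,-v)$ is orthogonal to every $X_i$, and \eqref{first} gives $\|v\|^2\le Kq^2\|w\|^2$. Consequently
\[
\|(w,0)-(0,v)\|_\eta^2=\eta(\|w\|^2+\|v\|^2)\le\eta(1+Kq^2)\|w\|^2 .
\]
Lemma~\ref{cg} with $\Theta=\eta(1+Kq^2)$ and $2t+1\asymp q$ gives $\|\hat f-f_\eta\|_\eta\lesssim\sqrt\eta\,\rho$. The estimator $\hat\beta_2=\hat\beta_1+F^*\hat f$ thus satisfies
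\[
\cE(\hat\beta_2)=\|Q^{\frac12}(\hat f-f^\circ)\|^2\le2\|\hat f-f^\circ\|_\eta^2\lesssim\eta\rho^2\lesssim r_1+r_2 .
\]
We output $\hat\beta_2$ if $r_2\le\rho^2\lambda_*$, and $\hat\beta_1$ otherwise.

\textit{Lower bound.} If $\lambda_*=\lambda_n$, the claimed order is $\lambda_n^{2s+1}$ by \eqref{r1}, and Lemma~\ref{hard}(III) applies. Otherwise use the dimensions \eqref{dims}. Since $\rho^2D_1^{-b}\asymp D_1/n\asymp r_1$, Lemma~\ref{hard}(I) gives the lower bound $r_1$. Also
\[
\frac{D_2}{n}\ge\rho^2\alpha D_2^{-\gamma}\asymp\min\{\rho^2m^{-b}q^{-2},\,r_2\},
\]
so Lemma~\ref{hard}(II) gives the lower bound $\min\{\rho^2\lambda_*,r_2\}$. The larger of these two bounds is at least half their sum.
\end{proof}

\section{Supplementary Results}\label{supp}
We begin with two standard facts. For positive trace class operators and $p\ge1$,
\begin{equation}\label{effdim}
\cN_{Q_1+Q_2}\le\cN_{Q_1}+\cN_{Q_2},\qquad\text{and}\qquad \cN_Q(\eta)\lesssim\eta^{-\frac1p}\ \text{ if }\ \sum_{j\ge i}\tau_j(Q)\lesssim i^{1-p}.
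\end{equation}
The first follows from $(Q_1+Q_2+\eta I)^{-1}\preceq(Q_i+\eta I)^{-1}$. For the second, use $\cN_Q(\eta)\le i-1+\eta^{-1}\sum_{j\ge i}\tau_j(Q)$ with $i=\lceil\eta^{-1/p}\rceil$.

\begin{lemma}\label{ridge}
Let $F$ be either feature map and let $0<\rho\le1$. For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$ and $\kappa$, with the following property. If $\cN_Q(\eta)\le c_\delta n\eta\rho^2$, then with probability at least $1-\delta$,
\[
Q+\eta I\preceq2(\hat Q+\eta I)\qquad\text{and}\qquad\|(\hat Q+\eta I)^{-\frac12}\zeta\|\le\rho\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Put $w=(Q+\eta I)^{-\frac12}FX$ and $\cN=\cN_Q(\eta)=\E\|w\|^2$. We have $\|F\|^2\le2$ and $\tr Q\le2$. Under Assumption~\ref{as3}(i), the Cauchy--Schwarz inequality applied to pairs of coordinates gives $\E\|w\|^4\le\kappa\cN^2\le2\kappa\cN/\eta$. Under (ii), $\|w\|^2\le2/\eta$, which gives the same final bound. Hence
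\[
\E\|(Q+\eta I)^{-\frac12}(\hat Q-Q)(Q+\eta I)^{-\frac12}\|_{HS}^2\le2\kappa c_\delta,\qquad \E\|(Q+\eta I)^{-\frac12}\zeta\|^2\le c_\delta\eta\rho^2 .
\]
Both claims follow from Markov's inequality.
\end{proof}

\begin{lemma}[{\cite[Proposition 10.2 and Theorem 10.6]{HMT}}]\label{hmt}
Let $\nu,p\ge2$.
\begin{enumerate}[label=(\roman*)]
\item The pseudoinverse of a $\nu\times(\nu+p)$ standard Gaussian matrix $G$ satisfies $\E\|G^+\|_{HS}^2=\nu/(p-1)$ and $\E\|G^+\|\le e\sqrt{\nu+p}/p$.
\item Let $H$ be a matrix with singular values $\sigma_j$. Let $P$ project onto the span of the images under $H$ of $\nu+p$ independent standard Gaussian vectors. Then
\[
\E\|(I-P)H\|\le\Big(1+\sqrt{\frac{\nu}{p-1}}\Big)\sigma_{\nu+1}+\frac{e\sqrt{\nu+p}}{p}\Big(\sum_{j>\nu}\sigma_j^2\Big)^{\frac12}.
\]
\end{enumerate}
\end{lemma}
For any number $\ell\ge0$ of Gaussian vectors, it follows that
\begin{equation}\label{range}
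\E\|(I-P)H\|\lesssim\Big(\frac1{\ell+1}\sum_{j>\ell/8}\sigma_j^2\Big)^{\frac12}.
\end{equation}
Indeed, take $\nu=\lfloor\ell/2\rfloor$ if $\ell\ge8$, and use $\|H\|\le\|H\|_{HS}$ otherwise.

The next lemma is the Chebyshev bound for deflated conjugate gradients.

\begin{lemma}\label{cg}
Suppose that the initial search space $\cV_0$ satisfies $\inf_{v\in\cV_0}\|w-v\|_\eta^2\le\Theta\|w\|^2$ for all $w\perp\cV_0$. Then the minimiser $f^{(t)}$ after $t\ge0$ residual steps satisfies
\[
\|f^{(t)}-f_\eta\|_\eta\le\frac{\sqrt\Theta}{2t+1}\,\inf_{v\in\cV_0}\|f_\eta-v\| .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto $\cV_0$ that is orthogonal for $\|\cdot\|_\eta$, and put $A=(\hat Q+\eta I)(I-\Pi)$. This operator is self-adjoint and vanishes on $\cV_0$, and $\langle Af,f\rangle=\|(I-\Pi)f\|_\eta^2$. Thus $0\preceq A\preceq\Theta I$.

The error $e_j=f_\eta-f^{(j)}$ satisfies $\Pi e_j=0$, so the next step adds the direction $Ae_j$. This direction is orthogonal to the current space $\cV_j$, and is nonzero unless $e_j=0$. Put $w=(I-P_{\cV_0})f_\eta$. By induction, $\cV_j=\cV_0+\spn\{Aw,\dots,A^jw\}$ until the error vanishes. Hence $\|e_t\|_\eta\le\|A^{\frac12}p(A)w\|$ for every polynomial $p$ of degree at most $t$ with $p(0)=1$. Choose the polynomial defined by
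\[
p(\Theta\sin^2\phi)=\frac{\sin((2t+1)\phi)}{(2t+1)\sin\phi}.\qedhere
\]
\end{proof}

For the lower bounds, put
\[
d=200m,\qquad p=\lceil m/q\rceil+2,\qquad \nu=d-p .
\]
Let $G$ be a $\nu\times d$ standard Gaussian matrix, and let $e_1$ be the first coordinate vector of $\R^d$. The next lemma must hold in dimension proportional to $m$, because of Assumption~\ref{as2}. It must also allow products with $G^\top$, which are needed for the term $r_1$.

\begin{lemma}\label{gauss}
Consider an algorithm that works in $q$ rounds. In each round it chooses a batch of vectors $v$ and receives the products $Gv$, and then asks adaptively for products $G^\top z$. It asks for at most $m$ products of each kind in total. With probability at least $0.93$, every $x$ in the span of the vectors $v$ satisfies
\[
\langle e_1,x\rangle^2\le\frac{400q}{d}\,\|Gx\|^2 .
\]
\end{lemma}
\begin{proof}
We may fix the random seed. We reveal more than the algorithm asks for, one vector at a time, and maintain the following objects.
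\begin{itemize}
\item Subspaces $V\subset\R^d$ and $Z\subset\R^\nu$ with $GV\subset Z$. The history consists of $G|_V$ and $G^\top|_Z$.
\item A subspace $E\subset V^\perp$ with $\dim E=\dim Z-\dim V$, and a linear map $L:E\to Z$ with $G^\top Lx=x$ for $x\in E$. We put $\omega=\|L\|_{HS}^2$.
\item A vector $y$ such that $r:=e_1-G^\top y$ is orthogonal to $V$.
\end{itemize}
Initially $V,Z,E$ and $y$ are zero. By Gaussian conditioning, the block $P_{Z^\perp}GP_{V^\perp}$ is standard Gaussian given the history. For $x\in V$ we have $\langle e_1,x\rangle=\langle y,Gx\rangle$, so it suffices to bound the final $\|y\|$.

There will be at most $3m$ moves, each raising $\ell:=\dim Z$ by one. Thus $\nu-\ell-2\ge d/2$ throughout. Primes denote values after a move, and expectations for a move are conditional on the history.

\textit{Left move.} For a unit vector $z\perp Z$, reveal $G^\top z$ and add $z$ to $Z$. The vector $G^\top z$ is standard Gaussian in $V^\perp$. Write it as $g_0+g_1$ with $g_0\in E$ and $g_1\in(V+E)^\perp$; the latter space has dimension $d-\ell$. Add $g_1$ to $E$, extend $L$ by $Lg_1=z-Lg_0$, and keep $y$. Then
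\[
\E\,\omega'=\omega+\frac{1+\omega}{d-\ell-2}.
\]

\textit{Right move.} Let $v\perp V$ be a unit vector with either $v\perp E$ or $v\in E$. Reveal $Gv$ and write $P_{Z^\perp}Gv=\chi z$ with $\chi>0$ and $\|z\|=1$. Then reveal $G^\top z=\chi v+g$, and add $v$ to $V$ and $z$ to $Z$. The variables $\chi,z,g$ are independent. Here $\chi^2$ is chi-squared with $\nu-\ell$ degrees of freedom, $z$ is uniform on the sphere of $Z^\perp$, and $g$ is standard Gaussian in $(V')^\perp$. Write $g=g_0+g_1$ with $g_0\in E_0:=E\cap v^\perp$ and $g_1\perp E_0$.

If $v\perp E$, keep $E$ and $L$. If $v\in E$, put $E'=E_0+\spn\{g_1\}$, keep $L$ on $E_0$, and set $L'g_1=z-\chi Lv-Lg_0$. In this case $g_1$ is standard Gaussian in dimension $d-\ell$, and
\[
\E\,\omega'=\omega-\|Lv\|^2+\frac{1+\omega+(\nu-\ell-1)\|Lv\|^2}{d-\ell-2}.
\]
Since $\nu<d$, every move satisfies
\begin{equation}\label{omega}
\E(1+\omega')\le(1+2/d)(1+\omega).
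\end{equation}

In both cases of the right move, put $\sigma=\langle r,v\rangle$ and
\[
y'=y+\frac\sigma\chi(z-Lg_0),\qquad\text{so that}\qquad r'=r-\sigma v-\frac\sigma\chi g_1\perp V' .
\]
The increment of $y$ has mean zero. We have $\E\chi^{-2}=1/(\nu-\ell-2)\le2/d$, $\E\|g_1\|^2\le d-\ell$ and $p+2\le6m/q$. Therefore
\begin{equation}\label{incr}
\E\|y'-y\|^2\le\frac{2(1+\omega)}{d}\sigma^2,\qquad
\E\|r'\|^2-\|r\|^2\le\frac{p+2}{\nu-\ell-2}\,\sigma^2\le\frac{0.06}{q}\sigma^2 .
\end{equation}

\textit{One round.} Let $V_1$ be the span of the batch. List an orthonormal basis of $P_{(V+E)^\perp}V_1$, followed by an orthonormal basis of $P_EV_1$. This gives at most $2m$ orthonormal vectors $v_j$, all known at the start of the round. They can be used for right moves in this order: moves of the first type leave $E$ unchanged, and moves of the second type retain $E\cap v^\perp$. Afterwards $V$ contains $V_1$. Each requested product with $G^\top$ then needs at most one left move. Over all rounds there are at most $2m$ right moves and $m$ left moves.

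Condition on the start of the round. Let $r_0$ be the residual at that time, and let $\sigma_j$ be the coefficient for $v_j$. Then
\[
\sigma_j=\langle r_0,v_j\rangle-\sum_{i<j}\frac{\sigma_i}{\chi_i}\langle g_1^{(i)},v_j\rangle .
\]
The summands are martingale differences, so $\E\sigma_j^2\le\langle r_0,v_j\rangle^2+\frac2d\sum_{i<j}\E\sigma_i^2$. Summing over $j$ and using $4m/d\le\frac12$, we get
\[
\sum_j\E\sigma_j^2\le2\|r_0\|^2 .
\]

\textit{All rounds.} By \eqref{incr}, a round multiplies $\E\|r\|^2$ by at most $1+0.12/q$. The expected sum of $\sigma^2$ over all right moves is thus at most $2qe^{0.12}\le3q$. Stop the process when $\omega$ first exceeds $1$. By \eqref{omega}, this happens with probability at most $(1+2/d)^{3m}-1<0.04$. By \eqref{incr}, the stopped martingale $y$ satisfies $\E\|y\|^2\le12q/d$. So it has $\|y\|^2>400q/d$ with probability at most $0.03$.
\end{proof}

Let $e_0$ be the first coordinate vector of $\R^{\nu+1}$, and define
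\[
W=\begin{pmatrix}q^{-1/2}e_1^\top\\ d^{-1/2}G\end{pmatrix}.
\]
Note that $W^\top e_0=q^{-1/2}e_1$ does not depend on $G$.

\begin{lemma}\label{W}
With probability at least $0.95$, $\|W\|\le4$ and $W$ has a right inverse of norm $\lesssim q$. Moreover, every $x$ satisfying the inequality of Lemma~\ref{gauss} has $\|e_0-Wx\|^2\ge1/401$.
\end{lemma}
\begin{proof}
We have $\|G\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. Let $w=P_{\ker G}e_1$. Then $\|w\|^2$ has the beta law with parameters $(p/2,\nu/2)$, so $\E\|w\|^{-2}=(d-2)/(p-2)\le200q$. Lemma~\ref{hmt}(i) and rotation invariance give
\[
\E\sqrt d\,\|G^+\|\le200eq,\qquad \E\,\frac dq\|(G^+)^\top e_1\|^2=\frac{\nu}{q(p-1)}\le200 .
\]
The vector $x^*=\sqrt q\,w/\|w\|^2$ satisfies $Wx^*=e_0$. A right inverse of $W$ is
\[
(t,z)\longmapsto\sqrt d\,G^+z+\Big(t-\sqrt{d/q}\,\langle e_1,G^+z\rangle\Big)x^* .
\]
By Markov's inequality its norm is $\lesssim q$ with the stated probability. For the last claim put $t=q^{-1/2}\langle e_1,x\rangle$. Then $\|e_0-Wx\|^2\ge(1-t)^2+t^2/400\ge1/401$.
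\end{proof}

We now turn this into a statistical bound. The slope will have a component in $D$ further dimensions, placed there by an unknown matrix $U$. An estimator can learn this component from the responses, at a cost $D/n$ in prediction error. To learn it from the kernel, it must approximately solve $Wx=e_0$. Part (III) below is the known minimax bound \cite{CY,ZZLL}, which we prove for our class for completeness.

\begin{lemma}\label{hard}
Put $\varrho=(m^{-b}q^{-2})^s$ and $\alpha=m^{-a}q^{-2}$, and let $D$ be an integer. For every $(m,q)$-estimator, each of the following holds with probability at least $\frac12$ on some instance.
\begin{enumerate}[label=(\Roman*)]
\item If $D\ge d$, then $\cE(\hat\beta)\gtrsim\min\{\varrho^2D^{-b},D/n\}$ and $\|\hat\beta-\beta^*\|_{\cH}^2\gtrsim\min\{\varrho^2,D^{b+1}/n\}$.
\item If $D\ge d^{(b-a)/\gamma}$ and $\log D\lesssim m$, then $\cE(\hat\beta)\gtrsim\min\{\varrho^2\alpha D^{-\gamma},D/n\}$. If, in addition, the estimator is $\cH$-valued, then $\cE(\hat\beta)\gtrsim\varrho^2m^{-b}q^{-2}$.
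\item $\cE(\hat\beta)\gtrsim\lambda_n^{2s+1}$ and $\|\hat\beta-\beta^*\|_{\cH}^2\gtrsim\lambda_n^{2s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1: the instances for (I) and (II).} In both cases $D\ge d$, by \eqref{adm}. Cut the first third of $[0,1]$ into $d$ equal intervals and the second third into $D$ equal intervals. Their normalised indicators identify $\R^d\oplus\R^D$ with a subspace of $L^2$. On the last third take the orthonormal cosine system, which is uniformly bounded. By \eqref{adm}, there are $a'\ge a$ and $\gamma'\ge\gamma$, both greater than $1$, with $a'+\gamma'=b$.

For a small constant $c_0>0$, let $X$ have independent symmetric two-valued coordinates in this system, with covariance
\[
C=C_0\oplus\diag(c_0j^{-\gamma'}),\qquad C_0=c_0d^{-\gamma}I_d\oplus c_0D^{-\gamma}I_D .
\]
Let $\epsilon$ be standard normal. Put $\theta=c_0^2d^{-b}$ and
\[
T=C_0^{-\frac12}BC_0^{-\frac12}\oplus\diag(c_0j^{-a'}),\qquad
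B=\begin{pmatrix}\theta W^\top W&\sqrt{\theta\mu}\,\Psi^\top U^\top\\ \sqrt{\theta\mu}\,U\Psi&B_{22}\end{pmatrix}.
\]
Both $C$ and $T$ vanish on the orthogonal complement of the system. The matrix $U$ has $D$ rows and independent centred Gaussian entries of variance $1/D$, and is independent of $G$. The remaining objects are
\[
\begin{array}{c|cccc}
 &\Psi&B_{22}&\mu&\psi\\ \hline
\text{(I)}&W&9\mu I_D&c_0^2D^{-b}&e_0\\
\text{(II)}&W^\top W&\mu U\Psi U^\top&c_0^2d^{-a}D^{-\gamma}&W^\top e_0
\end{array}
\]
The slope lies in $\R^d\oplus\R^D$ and is defined by
\[
C_0^{\frac12}\beta^*=(g_1^*,g_2^*)=\varrho_0\big(\sqrt\theta\,W^\top e_0,\ \sqrt\mu\,U\psi\big),\qquad \varrho_0=c_1(\theta/q^2)^s\asymp\varrho,
\]
where $c_1>0$ is a small constant. The vectors $\psi$ and $W^\top e_0$ are deterministic, so $U$ and the data are jointly independent of $G$. We write $\hat g_1,\hat g_2$ for the first two blocks of $C^{\frac12}\hat\beta$.

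\textit{Step 2: the assumptions.} Let $\Omega$ be the event that the first conclusion of Lemma~\ref{W} holds, that $\|U\|\le3$, and, in case (II), that every row of $U$ has squared norm $\lesssim d/D$. Gaussian tail bounds give $\mathbb P(\Omega)\ge0.93$; the union bound over the rows uses $\log D\lesssim m$. We check that $\Omega$ yields an instance. Outside $\Omega$ we still run the estimator, with answers given by the same formulas.

On $\Omega$ the matrix $B$ is positive semidefinite. In case (II) this is clear, and in case (I) it follows from $UU^\top\preceq9I$. Hence $B$ and $T$ are bounded by twice their block diagonal parts. Each of the first two diagonal blocks of $B$ has rank at most $R$ and norm $\lesssim c_0^2R^{-b}$. Here $R=D$ for the second block in case (I), and $R=d$ otherwise; in case (II) we use $\mu\le\theta$. The corresponding blocks of $T$ have norm $\lesssim c_0R^{-a}$, because $b-\gamma\ge a$. The nonzero eigenvalues of $\Lambda$ are those of $B\oplus\diag(c_0^2j^{-b})$. For small $c_0$, this gives Assumptions \ref{as2} and \ref{as4}, and also $\tau_j(\Lambda)\ge c_0^2j^{-b}$.

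On the first two thirds of $[0,1]$, $k(x,x)$ is a diagonal entry of $T$ multiplied by $3d$ or $3D$. It is $\lesssim c_0$ by the block bounds and, in case (II), the bound on the rows of $U$. On the last third it is $\lesssim c_0$ because $a'>1$. Further, $\|X\|^2=\tr C\le1$, and linear combinations of independent signs have kurtosis at most $3$. So both parts of Assumption~\ref{as3} hold.

Choose $x^*$ with $Wx^*=e_0$ and $\|x^*\|\lesssim q$, and put $x=\varrho_0\theta^{-1/2}(x^*,0)$. Then $Bx=(g_1^*,g_2^*)$, so $\beta^*=TC^{\frac12}x$. In the polar decomposition $T^{\frac12}C^{\frac12}=OB^{\frac12}$ on $\R^{d+D}$, take $O$ orthogonal. Then $\Lambda=OBO^\top$ on this space, and $\beta^*=T^{\frac12}\Lambda^sh$ with $h=OB^{\frac12-s}x$. By H\"older's inequality and $\langle Bx,x\rangle=\varrho_0^2$,
\[
\|h\|\le\|x\|^{2s}\langle Bx,x\rangle^{\frac12-s}\lesssim\varrho_0(q^2/\theta)^s=c_1 .
\]
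For small $c_1$, Assumption~\ref{as1} holds.

\textit{Step 3: what the landmarks reveal.} The operator $C$ and the last block of $T$ are deterministic. A landmark therefore amounts to a product $B(u_1,u_2)$. In case (I), put $v=u_1$. The answer is
\[
\Big(W^\top\big(\theta Wv+\sqrt{\theta\mu}\,U^\top u_2\big),\ \ \sqrt{\theta\mu}\,U\Psi v+9\mu u_2\Big).
\]
In case (II), put $v=\sqrt\theta\,u_1+\sqrt\mu\,U^\top u_2$. The answer is $(\sqrt\theta\,\Psi v,\ \sqrt\mu\,U\Psi v)$. Let $V$ be the span of all the vectors $v$, and let $M$ be the span of all the vectors $u_2$. Put $\Delta=\dist(\psi,\Psi V)$.

Condition on $U$, the data and the seed. Each landmark can be answered with one product $Gv$, where $v$ is known at the start of the round, followed by one product with $G^\top$. Hence Lemmas \ref{gauss} and \ref{W} give $\dist(e_0,WV)\gtrsim1$ with probability at least $0.93$. On $\Omega$, the right inverse of $W$ gives $\|W^\top z\|\gtrsim\|z\|/q$ for all $z$. Thus with probability at least $0.86$, the event $\Omega$ holds and
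\begin{equation}\label{Delta}
\Delta\gtrsim1\ \text{ in case (I)},\qquad \Delta\gtrsim1/q\ \text{ in case (II)}.
\end{equation}

\textit{Step 4: what remains unknown.} Now condition instead on $G$, the curves $X_i$ and the seed. Reveal the responses and, for each landmark in turn, the vectors $U^\top u_2$ and $U\Psi v$. By Step 3, these determine $\hat\beta$, $V$, $M$ and $\Delta$. They are affine measurements of the Gaussian vector $(U,\epsilon_1,\dots,\epsilon_n)$, each chosen as a function of the earlier ones. The conditional law is therefore the one obtained by treating the measurements as fixed in advance.

Suppose $\Delta>0$, and let $\psi_\perp$ be the component of $\psi$ orthogonal to $\Psi V$. Put
\[
\xi=\varrho_0\sqrt\mu\,P_{M^\perp}U\psi_\perp .
\]
For fixed $V$ and $M$, this vector is isotropic Gaussian in $M^\perp$, with variance $\varrho_0^2\mu\Delta^2/D$ in each direction. In adapted orthonormal bases it is independent of the other entries of $U$, and those entries determine $U^\top|_M$ and $U|_{\Psi V}$. Condition on them as well. Then $g_2^*-\xi$ is known, and the responses amount to observing $\Xi\xi+(\epsilon_i)_i$. Here $\Xi$ is the $n\times D$ matrix of signs in the second block of the curves.

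The conditional law of $\xi$ is thus Gaussian on $M^\perp$, with inverse covariance
\[
\Sigma^{-1}=\frac{D}{\varrho_0^2\mu\Delta^2}\,I+P_{M^\perp}\Xi^\top\Xi P_{M^\perp}.
\]
Since $\dim M^\perp\ge D/2$ and $\tr\Xi^\top\Xi=nD$,
\[
\tr\Sigma\ge\frac{(D/2)^2}{\tr\Sigma^{-1}}\ge\frac18\min\Big\{\varrho_0^2\mu\Delta^2,\ \frac Dn\Big\}.
\]
For any fixed $w$ and $u>0$ we have $\E e^{-u\|\xi-w\|^2}\le\det(I+2u\Sigma)^{-1/2}\le(2u\tr\Sigma)^{-1/2}$. It follows that $\mathbb P(\|\xi-w\|^2\le c\tr\Sigma)\le\sqrt{ec}$ for every $c>0$. So with probability at least $0.95$,
\begin{equation}\label{post}
\|\hat g_2-g_2^*\|^2\gtrsim\min\{\varrho^2\mu\Delta^2,\ D/n\}.
\end{equation}

\textit{Step 5: proof of (I) and (II).} The events $\Omega$, \eqref{Delta} and \eqref{post} hold together with probability greater than $\frac12$. On them, $\cE(\hat\beta)\ge\|\hat g_2-g_2^*\|^2$ gives the first assertions of (I) and (II). In case (I) we also have
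\[
\|\hat g_2-g_2^*\|^2\le\|B_{22}\|\,\|\hat\beta-\beta^*\|_{\cH}^2=9\mu\|\hat\beta-\beta^*\|_{\cH}^2,
\]
which gives the second assertion.

In case (II), $\hat\beta\in\cH$ implies $(\hat g_1,\hat g_2)\in\mathcal R(B)$, and hence $\hat g_2=\sqrt{\mu/\theta}\,U\hat g_1$. Given the measurements of Step 4, the block $P_{M^\perp}UP_{(\Psi V)^\perp}$ has a density, since it is seen only through noisy responses. So this identity has conditional probability zero when $\hat g_1\notin\Psi V$. An $\cH$-valued estimator therefore has $\hat g_1\in\Psi V$ almost surely on $\Omega$. As $g_1^*=\varrho_0\sqrt\theta\,\psi$, on \eqref{Delta} we get
\[
\cE(\hat\beta)\ge\|\hat g_1-g_1^*\|^2\ge\varrho_0^2\theta\Delta^2\gtrsim\varrho^2m^{-b}q^{-2}.
\]
In each case, averaging over $(G,U)$ gives a fixed instance on which the bounds hold with probability at least $\frac12$.

\textit{Step 6: proof of (III).} Use the construction of Step 1 with $D=\lceil N\rceil$, $\mu=c_0^2D^{-b}$ and the deterministic matrix $B=0\oplus\mu I_D$. Let $g_1^*=0$ and $g_2^*=\mu^{s+\frac12}h$, where $h$ is centred Gaussian with covariance $I_D/(100D)$. Then $\|h\|\le1$ with probability at least $0.99$, and the landmarks give no information. The computation of Step 4 gives
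\[
\|\hat g_2-g_2^*\|^2\gtrsim\min\{\mu^{2s+1},D/n\}\asymp\lambda_n^{2s+1}
\]
with probability at least $0.95$. Dividing by $\mu\asymp\lambda_n$ gives the bound in $\cH$. Averaging over $h$ completes the proof.
\end{proof}

\section{An Example}\label{example}
The experiment in \cite{GS} uses Brownian curves and the kernel with eigenpairs $((j\pi)^{-4},\sqrt2\cos j\pi t)$. Integration by parts shows that these cosine coefficients of Brownian motion are independent, with variances $(j\pi)^{-2}$. Hence $\tau_j(\Lambda)=(j\pi)^{-6}$, and the exponents are $a=4$, $\gamma=2$ and $b=6$. For the class with these exponents and $s=0$, the optimal prediction error is $n^{-6/7}$. Corollary~\ref{cor} gives the following orders for the number of landmarks needed to attain it.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & one round & fully adaptive\\
\midrule
$\cH$-valued estimators & $n^{1/7}$ & $n^{3/28}$\\
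all estimators & $n^{1/7}$ & $n^{2/21}$\\
\bottomrule
\end{tabular}
\end{center}

With $m=q\asymp n^{2/21}$, the estimator $\hat\beta_2$ has error $\lesssim n^{-18/21}$. Every $\cH$-valued estimator with the same budget has error $\gtrsim n^{-16/21}$ on some instance of the class.

\begin{remark}[Concluding Remarks]
Theorem~\ref{main} determines how far the method of \cite{GS} can be improved by changing the landmarks, choosing them adaptively, or changing the final fit. The lower bounds are worst case over kernels that are accessed only through $T$. They do not restrict an algorithm that exploits a closed form for one particular kernel. The upper bounds use known class parameters and landmarks that are linear combinations of the observed curves. The second stage also solves linear systems in the unsmoothed curves, whose cost is not counted here.
\end{remark}

\end{document}
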